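\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Algorithm}[Theorem]{{\bf Algorithm}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Remark}[Theorem]{{\bf Remark}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The cost of symmetry in orthogonal tensor diagonalization]{The cost of symmetry in the approximate orthogonal diagonalization of real symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
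\subjclass[2020]{15A69, 65F99, 46G25}
\keywords{Tensor diagonalization, symmetric tensors, orthogonal low-rank approximation, Banach's theorem, randomized rounding}

\begin{abstract}
A real symmetric tensor of order $d\geq3$ can be approximately diagonalized using the same orthogonal matrix in all modes, or using a different one in each mode. The second way can be strictly better. We determine by how much, up to absolute constants. The largest possible ratio between the two maximal sums of squares of $r$ diagonal entries is of order $\min\{d,r\}$, in every dimension $n\geq r$. For third-order tensors the ratio never exceeds $21$. We also show that every nonsymmetric solution has a factor which, used in all modes, at most doubles the off-norm. These results extend Banach's theorem on symmetric rank-one approximations, in a quantitative form, to orthogonal approximations of any rank.
\end{abstract}

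\maketitle

\section{Introduction}

For a symmetric matrix, the singular value decomposition achieves nothing that the spectral decomposition does not. One orthogonal matrix is as good as two. We study what remains of this fact for tensors. Let $\calA\in\RR^{n\times\cdots\times n}$ be a symmetric tensor of order $d\geq3$, and let
\begin{equation}\label{core}
\calS=\calA\times_1U_1^T\times_2U_2^T\cdots\times_dU_d^T,
\end{equation}
where the matrices $U_m\in\RR^{n\times r}$ have orthonormal columns. The aim is to maximize the sum of squares of the diagonal entries of $\calS$. For $r=n$ this is the approximate orthogonal diagonalization~\cite{MMVL08,Beg}, and for general $r$ it is the best completely orthogonal rank-$r$ approximation~\cite{CS09}. We denote the maximum by $F_r(\calA)$. Independent component analysis~\cite{Comon94} and the structure-preserving Jacobi-type methods~\cite{LUC18,LUC19} add the constraint $U_1=\cdots=U_d$. We denote the constrained maximum by $G_r(\calA)$.

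Banach's theorem~\cite{Banach} says that $F_1=G_1$. Li, Usevich and Comon~\cite{LUC19} for $d=3$, and Mickelin and Karaman~\cite{MK19} for general $d$, showed that the two maxima also agree if $n=2$. Both papers show that equality can fail for $n>2$. Begovi\'c Kova\v{c}~\cite[Section~5]{Beg} applied an unconstrained Jacobi-type algorithm to symmetric tensors. With a small pivot parameter it usually returned equal factors. On the $3\times3\times3$ tensor from~\cite[Example~5.5]{LUC19} it mostly ended in a symmetric stationary point, and occasionally in a better nonsymmetric one. This raises the question of how much can be lost by insisting on symmetry. To our knowledge, the only general bound available so far is $F_r\leq rG_r$, which is immediate from Banach's theorem. In the diagonalization problem it allows a loss proportional to the dimension.

We show that the loss is bounded independently of the dimension and of the rank, and we find its order of magnitude. There are absolute constants $c,C>0$ such that, for all $d\geq3$ and $1\leq r\leq n$,
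\begin{equation}\label{main}
c\min\{d,r\}\ \leq\ \max_{\calA\neq0}\frac{F_r(\calA)}{G_r(\calA)}\ \leq\ C\min\{d,r\}.
\end{equation}
The maximum is taken over real symmetric tensors of order $d$ and dimension $n$. We do not compute $C$, but for $d=3$ we prove the explicit bound $F_r\leq21G_r$.

Maximizing the diagonal and minimizing the off-norm lead to the same solutions, yet the two objectives react differently to the symmetry constraint. By~\eqref{main}, no constant works for the diagonal in all orders. For the off-norm the constant $2$ works for all $d\geq3$, and it is enough to reuse one of the factors $U_m$ in all modes.

In Section~\ref{sec:problem} we describe the problem and prove a weighted form of Banach's theorem. The upper bound in~\eqref{main} is proved in Section~\ref{sec:upper}, and the examples giving the lower bound are constructed in Section~\ref{sec:examples}. Section~\ref{sec:special} treats third-order tensors and the off-norm.

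\section{Orthogonal decomposition of a symmetric tensor}\label{sec:problem}

\subsection{Preliminaries and notation}\label{sec:prelim}

Throughout the paper $d\geq3$, and $\calA$ is a real symmetric tensor of order $d$ and dimension $n$. We identify it with a symmetric $d$-linear form and set
$$p(z)=\calA(z,\ldots,z),\qquad z\in\CC^n.$$
The Euclidean norm of a vector is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and the spectral norm of a matrix is $\|\cdot\|_2$. The orthogonal projection onto symmetric tensors is $\sym$. All projectors are orthogonal. For a real positive semidefinite matrix $H$ we write
$$H[z]=z^*Hz=H[\re z]+H[\im z].$$
This is the square of a seminorm, so $H[z_1+\cdots+z_k]\leq k\sum_iH[z_i]$.

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $C$ is an absolute constant that may change from line to line. None of them depends on $d$, $n$, $r$, or on the parameters $K$ and $\epsilon$ introduced later.

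For $n\geq2$, the \emph{Lie norm} $L(z)$ of $z\in\CC^n$ is the sum of the two singular values of the real matrix $[\re z\ \ \im z]$. It is a norm on the complex space $\CC^n$, it equals $|z|$ for real $z$, and real projectors do not increase it. By the SVD, each $z\neq0$ has a \emph{normal form}
\begin{equation}\label{normal}
z=L(z)e^{i\psi}\big((1-\beta)x+i\beta g\big),\qquad 0\leq\beta\leq\tfrac12,
\end{equation}
where $x,g\in\RR^n$ are orthonormal. The number $\beta=\beta(z)$ is unique, and we put
$$\eta(z)=\beta(z)+\frac1d.$$
We use the following classical fact. If $\re z$ and $\im z$ lie in a plane $\Pi\subseteq\RR^n$, then
\begin{equation}\label{maxprinciple}
|p(z)|\leq L(z)^d\max\{|p(q)| \ : \ q\in\Pi,\ |q|=1\}.
\end{equation}
Indeed, $L(z)=\max|z_1\pm iz_2|$ in orthonormal coordinates of $\Pi$. Thus the unit ball is a bidisc, whose distinguished boundary consists of the vectors $e^{i\psi}q$, and~\eqref{maxprinciple} is the maximum principle.

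\subsection{Problem description}

A \emph{frame} is an $n\times r$ real matrix with orthonormal columns. The $l$th column of a frame $U_m$ is denoted by $u_{ml}$. The objective function for~\eqref{core} is
$$f(U_1,\ldots,U_d)=\sum_{l=1}^r\calA(u_{1l},\ldots,u_{dl})^2,$$
and the two maxima, both taken over frames, are
$$F_r=\max f(U_1,\ldots,U_d),\qquad G_r=\max f(Q,\ldots,Q).$$
Note that $\sum_lp(q_l)^2\leq G_r$ for every orthonormal system of at most $r$ vectors. We also set
$$\off^2(U_1,\ldots,U_d)=\|\calA\|^2-f(U_1,\ldots,U_d).$$
Then $\off(U_1,\ldots,U_d)$ is the distance from $\calA$ to the span of the tensors $u_{1l}\otimes\cdots\otimes u_{dl}$. For $r=n$ it is the off-norm of the core tensor $\calS$.

\subsection{A weighted form of Banach's theorem}

The first identity in the next lemma is the dual form of Banach's theorem, see~\cite{FL18}. The second one lets us keep track of orthogonality. The proof adapts the known argument in which two vectors are replaced by their bisector, see e.g.\@~\cite{PST07,CR19}.

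\begin{Lemma}\label{lm:banach}
For unit vectors $u_1,\ldots,u_k\in\RR^n$ there is a finitely supported random pair $(\sigma,x)$, with $\sigma=\pm1$ and $x$ a real unit vector, such that
$$\sym(u_1\otimes\cdots\otimes u_k)=\EE\,\sigma x^{\otimes k},\qquad \frac1k\sum_{i=1}^ku_iu_i^T=\EE\,xx^T.$$
\end{Lemma}

\begin{proof}
Let $\calB$ be a symmetric $k$-linear form and $M$ a symmetric matrix. By the separation theorem, it is enough to show that
$$|\calB(u_1,\ldots,u_k)|+\frac1k\sum_iu_i^TMu_i$$
has a maximizer, over unit vectors, with all $u_i$ equal. Take a maximizer for which $|\sum_iu_i|$ is largest, and suppose that $u_1\neq u_2$.

If $u_2\neq-u_1$, write $u_{1,2}=\cos\phi\,w_+\pm\sin\phi\,w_-$, where $w_+,w_-$ are orthonormal and $0<\phi<\pi/2$. Then
\begin{equation}\label{bisector}
\begin{aligned}
\sym(u_1\otimes u_2)&=\cos^2\phi\ w_+\otimes w_+-\sin^2\phi\ w_-\otimes w_-,\\
u_1u_1^T+u_2u_2^T&=2\cos^2\phi\ w_+w_+^T+2\sin^2\phi\ w_-w_-^T.
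\end{aligned}
\end{equation}
Hence, replacing $(u_1,u_2)$ by $(w_+,w_+)$ or by $(-w_+,-w_+)$ gives another maximizer. If $u_2=-u_1$, the same is true with $w_+=u_1$. In both cases $u_1+u_2$ lies strictly between $-2w_+$ and $2w_+$. Therefore one of the two replacements increases $|\sum_iu_i|$, which is a contradiction.
\end{proof}

\section{The upper bound}\label{sec:upper}

\subsection{Comparison theorem}

\begin{Theorem}\label{tm:upper}
There is an absolute constant $C$ such that
$$F_r(\calA)\leq C\min\{d,r\}\,G_r(\calA)$$
for every real symmetric tensor $\calA$ of order $d\geq3$ and dimension $n$, and every $1\leq r\leq n$.
\end{Theorem}

By Lemma~\ref{lm:banach}, each term of $f$ is at most $G_1\leq G_r$, so $F_r\leq rG_r$. It remains to prove $F_r\lesssim dG_r$, and for the rest of this section we may assume that $n\geq r\geq10$.

We relax the symmetric problem to a convex one and round its solutions at random, following the general scheme of~\cite{RT87}. The dual problem bounds $|p|^2$ by a quadratic form, as in Pietsch's domination theorem~\cite{Pietsch}. A simple version of this argument is given in the proof of Theorem~\ref{tm:three}.

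The obstacle to a bound linear in $d$ is the following. If we keep a fraction $1/d$ of the vectors, orthogonalization moves them by about $d^{-1/2}$, while $p$ can change completely over a distance $1/d$. For this reason we work with complex vectors~\eqref{normal}. In directions orthogonal to its plane, such a vector tolerates a displacement of order $\sqrt{\beta/d}$ (Lemma~\ref{lm:perturb}). Vectors within a distance of order $\sqrt\beta$ from the columns of a frame can be orthogonalized with that accuracy (Lemma~\ref{lm:rounding}). Finally, the values of $p$ at such vectors control the multilinear form (Lemmas~\ref{lm:three} and~\ref{lm:reduction}). Planes appear naturally here, since for $d\geq3$ a real symmetric form can attain its norm only at coplanar vectors~\cite{CR19}.

\subsection{A convex relaxation}

Fix a frame with columns $v_1,\ldots,v_r$ and let
$$s_l(z)=(I-v_lv_l^T)[z].$$
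For $K\geq1$, a \emph{$K$-state} is a tuple $\omega=(l,x,g,\beta)$, with \emph{label} $l\in\{1,\ldots,r\}$ and orthonormal $x,g\in\RR^n$, such that
$$\langle x,v_l\rangle\geq0,\qquad \frac1d\leq\beta\leq\frac12,\qquad s_l(z_\omega)\leq K\beta,\quad\text{where } z_\omega=(1-\beta)x+i\beta g.$$
A finitely supported nonnegative measure $\nu$ on the $K$-states is \emph{feasible} if
\begin{equation}\label{feasible}
\nu\{\text{states with label }l\}\leq1\ \text{ for all } l,\qquad \int(xx^T+\beta gg^T)\,d\nu\preceq I.
\end{equation}
Let $\Phi(K)$ be the supremum of $\int|p(z_\omega)|^2d\nu$ over the feasible measures. By~\eqref{maxprinciple}, $\Phi(K)\leq rG_1$. The measure $\nu=0$ is strictly feasible, so Lagrange duality gives numbers $\mu_l\geq0$ and a matrix $H\succeq0$ such that
\begin{equation}\label{dual}
\sum_l\mu_l+\tr H=\Phi(K),\qquad |p(z_\omega)|^2\leq\mu_l+H[x]+\beta H[g]\ \text{ for all $K$-states}.
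\end{equation}
We call $(\mu,H)$ a \emph{$K$-certificate}, and we write $\tilde\mu_l=\mu_l+\frac1n\tr H$. Our first step removes the restriction $\beta\geq1/d$.

\begin{Lemma}\label{lm:extend}
Let $K\geq1$ and let $(\mu,H)$ be a $16K$-certificate. If $L(z)=1$ and $s_l(z)\leq K\eta$, where $\eta=\eta(z)$, then
\begin{equation}\label{extend}
|p(z)|^2\lesssim\Big(1+\frac{|\im z|^2}{\eta}\Big)\Big(\tilde\mu_l+H[\re z]+\frac{H[\im z]}{\eta}\Big).
\end{equation}
\end{Lemma}

\begin{proof}
First consider any $z$ with $L(z)=1$, $\beta=\beta(z)\geq1/d$ and $s_l(z)\leq16K\beta$. Choose its normal form with $\langle x,v_l\rangle\geq0$. Then
$$(1-\beta)x=\cos\psi\,\re z+\sin\psi\,\im z,\qquad \beta g=-\sin\psi\,\re z+\cos\psi\,\im z.$$
Moreover, $\langle\im z,x\rangle=(1-\beta)\sin\psi$, so $|\sin\psi|\leq2|\im z|$. Since $\beta\leq\eta\leq2\beta$, inserting these relations into~\eqref{dual} gives~\eqref{extend}. This covers the case $\beta\geq1/d$.

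Now let $\beta<1/d$. Choose orthonormal $q_1,q_2$, orthogonal to $x$ and $g$, with $H[q_1]+H[q_2]\leq\frac2{n-2}\tr H$. Let
$$z_\zeta=z+\zeta(q_1+iq_2),\qquad |\zeta|=3/d.$$
This adds $9/d^2$ to the square of each of the two singular values. Therefore $1\leq L(z_\zeta)\leq1+6/d$ and $1/d\leq\beta(z_\zeta)\leq4/d$. Also,
$$s_l(z_\zeta)\leq\frac{4K}d+\frac{36}{d^2}\leq\frac{16K}d.$$
Thus the first part applies to $z_\zeta/L(z_\zeta)$. We have $L(z_\zeta)^d\leq e^6$, $|z_\zeta-z|^2\lesssim d^{-2}$ and $H[z_\zeta-z]\lesssim d^{-2}\tilde\mu_l$. Hence $|p(z_\zeta)|^2$ is bounded by a constant times the right-hand side of~\eqref{extend}. The maximum principle in $\zeta$ completes the proof.
\end{proof}

\begin{Lemma}\label{lm:perturb}
Let $\omega=(l,x,g,\beta)$ be a $K$-state, $(\mu,H)$ a $64K$-certificate, and $0<\epsilon\leq\frac1{20}$. Let $x',g'$ be orthonormal vectors with
$$|x'-x|\leq\epsilon\sqrt{\beta/d},\qquad |g'-g|\leq\epsilon/\sqrt{\beta d}.$$
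Set
$$Y=\tilde\mu_l+H[x]+\beta H[g],\qquad D=\beta^{-1}H[x'-x]+\beta H[g'-g].$$
Then the span of $x'$ and $g'$ contains a unit vector $q$ with
$$p(q)^2\geq\tfrac12|p(z_\omega)|^2-C(\epsilon^2Y+D).$$
\end{Lemma}

\begin{proof}
Let $P$ and $P'$ be the projectors onto the spans of $x,g$ and of $x',g'$, respectively. Put $z=z_\omega$ and $\xi=(I-P')z$. Then $\xi=\xi_0-P'\xi_0$, where $\xi_0=(1-\beta)(x-x')+i\beta(g-g')$. Since $\|P(I-P')\|_2\leq2\epsilon/\sqrt{\beta d}$, we get
$$|\xi|\leq|\xi_0|\leq2\epsilon\sqrt{\beta/d}\leq2\epsilon\beta,\qquad |P\xi|\leq4\epsilon^2/d,$$
and
\begin{equation}\label{Hxi}
H[\xi]\lesssim H[\xi_0]+\epsilon^2\beta^2(H[x']+H[g'])\lesssim\beta(D+\epsilon^2Y).
\end{equation}

Let $\tilde z=z-\zeta\xi$, where $|\zeta|\leq\frac1{20\epsilon}$. We bound $L(\tilde z)$. The Gram matrix of $\re z,\im z$ is $\Sigma^2$, where $\Sigma=\mathrm{diag}(1-\beta,\beta)$. Subtracting $\zeta(I-P)\xi$ from $z$ adds to it a matrix $M\succeq0$ with $\tr M\leq\beta/d$. By concavity of the trace of the square root,
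$$\tr(\Sigma^2+M)^{1/2}\leq\tr\Sigma+\tfrac12\tr(\Sigma^{-1}M)\leq1+\frac1d.$$
As $L(\zeta P\xi)\leq1/d$, it follows that $L(\tilde z)\leq1+2/d$.

Furthermore, $|\zeta\xi|\leq\beta/10$, so each singular value changes by at most $\beta/10$. Hence
$$0.9\leq L(\tilde z)\leq1.1,\qquad 0.8\beta\leq\eta(\tilde z)\leq3\beta,\qquad s_l\big(\tilde z/L(\tilde z)\big)\leq4K\eta(\tilde z),$$
and $|\im\tilde z|\leq2\beta$. Lemma~\ref{lm:extend} with $4K$ in place of $K$, together with~\eqref{Hxi}, gives
$$|p(z-\zeta\xi)|^2\lesssim Y+\epsilon^{-2}D.$$
The Schwarz lemma in the variable $\zeta$ now yields $|p(P'z)-p(z)|^2\lesssim\epsilon^2Y+D$. Since $L(P'z)\leq1$, the assertion follows from~\eqref{maxprinciple}.
\end{proof}

\subsection{Rounding algorithm}

To a $K$-state $(l,x,g,\beta)$ we attach the vectors
$$e=v_l,\qquad b=\frac{x+e}{1+\langle x,e\rangle},\qquad y=b-e,\qquad h=2\frac{\langle b,g\rangle}{|b|^2}b-g.$$
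They are linear combinations of $e,x,g$ with bounded coefficients. The reflection $2bb^T/|b|^2-I$ interchanges $e$ with $x$ and $h$ with $g$. We have
\begin{equation}\label{yh}
y\perp e,\qquad |y|^2\leq s_l(x)\leq4K\beta,\qquad h\perp e,\qquad |h|=1.
\end{equation}
A state belongs to \emph{class} $j$ if $2^{-j-1}<\beta\leq2^{-j}$. Here $1\leq j\leq J=\lfloor\log_2d\rfloor$. For a feasible measure $\nu$, conditions~\eqref{feasible} imply
\begin{equation}\label{moments}
\int uu^Td\nu\preceq CI\ \text{ for } u=e,x,b,y,\qquad
\int_{\text{class }j}uu^Td\nu\preceq C2^jI\ \text{ for } u=g,h.
\end{equation}

\begin{Algorithm}\label{agm}
\hrule\vspace{1ex}
\emph{Rounding a feasible measure to mutually orthogonal planes}
\vspace{0.5ex}\hrule\vspace{1ex}
\normalfont
\noindent\textbf{Input:} a feasible measure $\nu$ and $0<\delta\leq1/d$.
\begin{enumerate}
\item For $j=1,\ldots,J$, in this order, perform $r$ trials of class $j$. Such a trial returns each state $\omega$ of class $j$ with probability $\delta\nu(\omega)/r$, and otherwise it is empty. All trials are independent. The vectors attached to a nonempty trial $t$ carry the index $t$.
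\item Go through the nonempty trials in order. Let $P_t$ be the projector onto the span of the vectors $\hat h_s$ defined for $s<t$. If $|P_th_t|^2\leq\frac12$, define $\hat h_t=(h_t-P_th_t)/|h_t-P_th_t|$.
\item Call a nonempty trial \emph{unique} if no other trial has its label. Let $E$ be the projector onto the span of all $e_t$. Let $B$ be the projector onto the span of the vectors $b_t-Ey_t$ with $t$ unique. Set $R=2B-I$.
\item If more than $n/5$ trials are nonempty, stop with no output. Otherwise, choose a uniformly random isometry $Z$ from the range of $E$ into the orthogonal complement of all $e_t,x_t,g_t$.
\end{enumerate}
\noindent\textbf{Output:} for every unique $t$ such that $\hat h_t$ is defined,
$$x_t'=Re_t,\qquad g_t'=R\big((I-E)\hat h_t+ZE\hat h_t\big).$$
\hrule
\end{Algorithm}

The complement in the last step has dimension at least $2n/5$, so $Z$ exists. The vectors $(I-E)\hat h_t+ZE\hat h_t$ are orthonormal and orthogonal to the range of $E$, and $R$ is an orthogonal matrix. Therefore the output is an orthonormal system. It consists of at most $r$ pairs, because the labels of unique trials are distinct.

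\begin{Lemma}\label{lm:rounding}
For every $K\geq1$ we have $\Phi(K)\lesssim KdG_r$.
\end{Lemma}

\begin{proof}
Let $\epsilon>0$ be a small absolute constant, to be fixed at the end. We run Algorithm~\ref{agm} on a feasible measure $\nu$ on the $K$-states, with
$$\delta=\frac{\epsilon^4}{Kd}.$$
Let $(\mu,H)$ be a $64K$-certificate.

\emph{Step 1: the projectors are small on average.}
Fix a trial $t$ of class $j$. Let $E^\circ$ and $B^\circ$ be the projectors $E$ and $B$ computed with trial $t$ deleted. The triple $(E^\circ,B^\circ,P_t)$ is independent of the outcome of trial $t$. We claim that
\begin{equation}\label{projectors}
\EE E^\circ\preceq\delta I,\qquad \EE B^\circ\preceq C\delta I,\qquad \EE P_t\preceq C\delta2^jI.
\end{equation}
The first bound holds because each label occurs with probability at most $\delta$.

The range of $B^\circ$ is spanned by vectors $b_s-E^\circ y_s$ whose images under $E^\circ$ are the orthonormal vectors $e_s$. Their Gram matrix is thus $\succeq I$, and so
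$$B^\circ\preceq\sum_{s\neq t}(b_s-E^\circ y_s)(b_s-E^\circ y_s)^T,$$
the sum being over nonempty trials. Since $y_s\perp e_s$, the vector $E^\circ y_s$ does not change if trial $s$ is also deleted in the computation of $E^\circ$. Independence and~\eqref{moments} then give $\EE B^\circ\preceq C(\delta+J\delta^2)I$, and $J\delta\leq1$.

Finally, trial $s$ increases $P_s$ by at most $2(I-P_s)h_sh_s^T(I-P_s)$. If $s$ has class $i$, the conditional expectation of this matrix is $\preceq C(\delta/r)2^iI$. Summing over the trials of the classes $i\leq j$ completes the proof of~\eqref{projectors}.

A \emph{word} is a product of one, two or three factors chosen from $E^\circ,B^\circ,P_t$. For a word $T$, the matrix $TT^T$ is dominated by its first factor and $T^TT$ by its last factor. Hence
\begin{equation}\label{words}
\EE\,TT^T,\ \EE\,T^TT\preceq
\begin{cases}C\delta I,&\text{if $T$ does not contain $P_t$,}\\ C\delta2^jI,&\text{in general.}\end{cases}
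\end{equation}

\emph{Step 2: good trials.}
We drop the index $t$ from the vectors of trial $t$ and set
$$\Delta=|E^\circ y|+|B^\circ y|+|B^\circ E^\circ y|,\qquad
\Gamma=\sum_{T}\ \sum_{u\in\{e,x,g\}}|Tu|,$$
where $T$ runs over all words. We call $t$ \emph{good} if it is unique, at most $n/10$ other trials are nonempty, and
$$\Delta\leq\epsilon\sqrt{\beta/d},\qquad \Gamma\leq\epsilon/\sqrt{\beta d}.$$
Condition on the state returned by trial $t$. The first two requirements fail with probability at most $11\delta$. By~\eqref{yh} and~\eqref{words}, $\EE\Delta^2\lesssim\delta K\beta$ and $\EE\Gamma^2\lesssim\delta/\beta$. Thus the other two fail with probability $O(\epsilon^2)$. For small $\epsilon$, the trial is good with conditional probability at least $\frac12$.

For a good trial $\Gamma\leq\epsilon$, so we may assume that $|P_th|^2\leq\frac12$ and $|B^\circ e|^2\leq\frac12$. Since $n\geq10$, a good trial produces an output pair $x',g'$.

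\emph{Step 3: displacement of $x$.}
Let $t$ be good. Then $E=E^\circ+ee^T$, and
$$b_s-Ey_s=(I-ee^T)(b_s-E^\circ y_s)$$
for the other unique trials $s$. Let $Q$ be the projector onto the span of these vectors. Then $Qe=0$, and $Q+ee^T$ projects onto the span of $e$ and the range of $B^\circ$. Consequently, for $w\perp e$,
\begin{equation}\label{Qw}
Qw=B^\circ w-\kappa(w)(e-B^\circ e),\qquad
\kappa(w)=\frac{\langle B^\circ w,e\rangle}{|e-B^\circ e|^2},\qquad |\kappa(w)|\leq2|B^\circ w|.
\end{equation}
Put $\hat y=y-E^\circ y$ and $\tilde b=(I-Q)(e+\hat y)$. Then
\begin{equation}\label{btilde}
B=Q+\frac{\tilde b\tilde b^T}{|\tilde b|^2},\qquad
\tilde b-b=-E^\circ y-B^\circ\hat y+\kappa(\hat y)(e-B^\circ e).
\end{equation}
Since $\langle\tilde b,e\rangle=\langle b,e\rangle=1$, both vectors have norm at least one, and
$$x'-x=\frac{2\tilde b}{|\tilde b|^2}-\frac{2b}{|b|^2}.$$
It follows that $|x'-x|\lesssim\Delta$ and
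\begin{equation}\label{Hx}
H[x'-x]\lesssim H[E^\circ y]+H[B^\circ y]+H[B^\circ E^\circ y]+H[B^\circ e]+\Delta^2(H[e]+H[x]).
\end{equation}

\emph{Step 4: displacement of $g$.}
Call a vector \emph{negligible} if it is a linear combination of the vectors $Tu$ from the definition of $\Gamma$, with coefficients $O(1)$, and of $e,x,g$, with coefficients $O(\Gamma)$. Such a vector has norm $O(\Gamma)$. The vectors
$$\tilde b-b,\qquad \hat h-h,\qquad E\hat h=E^\circ\hat h+\langle\hat h-h,e\rangle e$$
are negligible, and they involve only words of length at most two. Let $w=(I-E)\hat h$. Then $w\perp e$ and $w-h$ is negligible. By~\eqref{Qw}, $Qw$ is negligible as well. Using~\eqref{btilde}, we conclude that
$$Rw-g=2Qw+2\Big(\frac{\langle\tilde b,w\rangle}{|\tilde b|^2}\tilde b-\frac{\langle b,h\rangle}{|b|^2}b\Big)-(w-h)$$
is negligible. The matrix $R$ acts as $-I$ on the range of $Z$, so $g'=Rw-ZE\hat h$. Therefore $|g'-g|\lesssim\Gamma$ and
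\begin{equation}\label{Hg}
H[g'-g]\lesssim\sum_{T,u}H[Tu]+\Gamma^2(H[e]+H[x]+H[g])+H[ZE\hat h].
\end{equation}
The average of the last term over $Z$ is $O(\Gamma^2\tr H/n)$.

\emph{Step 5: summation.}
For a good trial $t$, Lemma~\ref{lm:perturb} applies with $C\epsilon$ in place of $\epsilon$. Let $Y_t$ and $D_t$ be the quantities defined there. By independence, for each word $T$ and each attached vector $u$,
$$\EE H[Tu]\leq\frac\delta r\,\Big\|\int_{\text{class }j}uu^Td\nu\Big\|_2\,\|\EE\,TT^T\|_2\,\tr H,$$
where an empty trial contributes zero. We apply this with~\eqref{moments} and~\eqref{words}, and sum over the $r$ trials of class $j$.

The terms with words in~\eqref{Hx}, multiplied by $\beta^{-1}$, contribute $O(2^j\delta^2\tr H)$. The terms with words in~\eqref{Hg}, multiplied by $\beta$, contribute the same amount. Their sum over $j$ is $O(d\delta^2\tr H)$. Because $1/d\leq\beta$, the remaining part of $D_t$, averaged over $Z$, is at most
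$$C\epsilon^2\big(H[e]+H[x]+\beta H[g]+\tfrac1n\tr H\big).$$
Using~\eqref{feasible} and $d\delta\leq\epsilon^2$, we obtain
$$\EE\sum_{t\text{ good}}D_t\lesssim\delta\epsilon^2\Phi(64K),\qquad
\EE\sum_{t\text{ good}}Y_t\leq2\delta\Phi(64K).$$
The vectors $q$ given by Lemma~\ref{lm:perturb} are orthonormal, and there are at most $r$ of them. Thus
$$G_r\geq\frac\delta4\int|p(z_\omega)|^2d\nu-C\delta\epsilon^2\Phi(64K).$$
Taking the supremum over $\nu$ gives
$$\Phi(K)\leq4\epsilon^{-4}KdG_r+C\epsilon^2\Phi(64K).$$
The number $\Phi^*=\sup_{K\geq1}\Phi(K)/K$ is finite and satisfies $\Phi^*\leq4\epsilon^{-4}dG_r+64C\epsilon^2\Phi^*$. It remains to fix $\epsilon$ so small that, in addition, $64C\epsilon^2\leq\frac12$.
\end{proof}

\subsection{Return to the multilinear form}

Let $U_1,\ldots,U_d$ be arbitrary frames. Set $d_0=\lfloor d/3\rfloor\geq d/5$ and
$$\bar s_l(z)=\frac1{d_0}\sum_{m=1}^{d_0}(I-u_{ml}u_{ml}^T)[z].$$

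\begin{Lemma}\label{lm:majorant}
There are numbers $a_l\geq0$ and a matrix $H\succeq0$ with $\sum_la_l+\tr H\lesssim dG_r$ such that, for all $l$ and all $z$ with $L(z)=1$ and $\eta=\eta(z)$,
\begin{equation}\label{majorant}
|p(z)|^2\lesssim\Big(1+\frac{\bar s_l(z)}{\eta}\Big)^2\Big(1+\frac{|\im z|^2}{\eta}\Big)\Big(a_l+H[\re z]+\frac{H[\im z]}{\eta}\Big).
\end{equation}
\end{Lemma}

\begin{proof}
First fix $m\leq d_0$ and take $v_l=u_{ml}$. For $k\geq0$ let $(\mu^{(k)},H^{(k)})$ be a $2^{k+4}$-certificate, and put
$$a_l=\sum_k4^{-k}\tilde\mu_l^{(k)},\qquad H=\sum_k4^{-k}H^{(k)}.$$
Lemma~\ref{lm:rounding} gives $\sum_la_l+\tr H\lesssim dG_r$. Apply Lemma~\ref{lm:extend} with the smallest $K=2^k$ such that $s_l(z)\leq K\eta$. This proves~\eqref{majorant} with $s_l$ in place of $\bar s_l$.

Now average $a_l$ and $H$ over $m\leq d_0$. Given $l$ and $z$, Markov's inequality provides an index $m$ for which both $s_l(z)$ and the last factor in~\eqref{majorant} are at most three times their averages. The inequality for this $m$ implies~\eqref{majorant}.
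\end{proof}

From now on $a_l$ and $H$ are as in Lemma~\ref{lm:majorant}. A \emph{reduced tuple} $W$ consists of $k_j\geq0$ copies of a real unit vector $w_j$, $j=1,2,3$, where
$$k_1+k_2+k_3=d,\qquad k_1\geq d/3,\qquad \langle w_1,w_2\rangle^2\leq\tfrac34\ \text{ if } k_2>0.$$
We denote the value of $\calA$ on this tuple by $\calA(W)$, and we set
$$H(W)=\sum_j\frac{k_j}dH[w_j],\qquad \chi_l(W)=1+\frac{d\,\bar s_l(w_1)}{1+k_2}.$$

\begin{Lemma}\label{lm:three}
For every reduced tuple $W$ and every $l$,
$$|\calA(W)|\lesssim\chi_l(W)\sqrt{a_l+H(W)}.$$
\end{Lemma}

\begin{proof}
We omit the indices $j$ with $k_j=0$. Let $c_j=k_j/d$ and
$$z(\theta)=\sum_jc_je^{i\theta_j}w_j,\qquad \theta_1=0,\quad \theta_j\in[-\pi,\pi].$$
The Fourier coefficient of $p(z(\theta))$ at the frequency $(k_j)_{j\geq2}$ equals $d!\prod_j(c_j^{k_j}/k_j!)\,\calA(W)$. By Stirling's formula,
\begin{equation}\label{fourier}
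|\calA(W)|\lesssim\prod_{j\geq2}\sqrt{k_j}\int|p(z(\theta))|\,d\theta.
\end{equation}

Fix $\theta$ such that $z=z(\theta)\neq0$, and write $z$ in the normal form~\eqref{normal}. Set
$$L=L(z)\leq1,\qquad \Lambda=d(1-L),\qquad \eta=\eta(z),\qquad \phi_j=\theta_j-\psi.$$
Then
\begin{equation}\label{parts}
L(1-\beta)x=\sum_jc_j\cos\phi_j\,w_j,\qquad L\beta g=\sum_jc_j\sin\phi_j\,w_j.
\end{equation}
Let $\hat w_j=\cos\phi_j\,x+\sin\phi_j\,g$. From~\eqref{parts} we have $\sum_jc_j\langle w_j,\hat w_j\rangle=L$, that is,
$$\sum_jk_j|w_j-\hat w_j|^2=2\Lambda.$$
The angle between $\hat w_1$ and $\hat w_j$ is $|\theta_j|$. Let $\gamma_j$ be the angle between $w_1$ and $w_j$. The triangle inequality for angles and $k_j\leq3k_1$ give
\begin{equation}\label{gauss}
\sum_{j\geq2}k_j(|\theta_j|-\gamma_j)^2\lesssim\Lambda.
\end{equation}

Next, take the inner product of the first identity in~\eqref{parts} with $x$, and use $2\cos\phi_j\langle w_j,x\rangle\leq\cos^2\phi_j+\langle w_j,x\rangle^2$. We obtain
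\begin{equation}\label{spread}
\sum_jc_j\big(\sin^2\phi_j+1-\langle w_j,x\rangle^2\big)\leq2\big(1-L(1-\beta)\big)\leq2(1+\Lambda)\eta.
\end{equation}
The sine of the angle between two lines satisfies the triangle inequality. Hence~\eqref{spread} and the definition of a reduced tuple imply
$$\bar s_l(x)\lesssim\bar s_l(w_1)+(1+\Lambda)\eta,\qquad \frac{1+k_2}d\lesssim(1+\Lambda)\eta.$$
For $z_0=(1-\beta)x+i\beta g$ we have $\bar s_l(z_0)\leq\bar s_l(x)+\eta$ and $|\im z_0|^2\leq\eta$. Thus
$$1+\bar s_l(z_0)/\eta\lesssim(1+\Lambda)\chi_l(W).$$
By~\eqref{parts}, \eqref{spread} and the Cauchy--Schwarz inequality,
$$L^2H[\re z_0]\leq H(W),\qquad L^2H[\im z_0]\leq2(1+\Lambda)\eta H(W).$$
We apply~\eqref{majorant} to $z_0$. Since $|p(z)|=L^d|p(z_0)|$ and $L^{d-1}\leq e^{-2\Lambda/3}$, this gives
$$|p(z)|\lesssim L^{d-1}(1+\Lambda)^{3/2}\chi_l(W)\sqrt{a_l+H(W)}\lesssim e^{-\Lambda/2}\chi_l(W)\sqrt{a_l+H(W)}.$$
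By~\eqref{gauss}, the integral of $e^{-\Lambda/2}$ over the set where $z(\theta)\neq0$ is $O(\prod_{j\geq2}k_j^{-1/2})$. Now~\eqref{fourier} proves the lemma.
\end{proof}

\begin{Lemma}\label{lm:reduction}
For every $l$ there are a random reduced tuple $W$ and a random sign $\sigma$ such that
$$\calA(u_{1l},\ldots,u_{dl})=\EE\,\sigma\calA(W),\qquad \EE H(W)=\frac1d\sum_{m=1}^dH[u_{ml}],\qquad \EE\chi_l(W)^2\lesssim1.$$
\end{Lemma}

\begin{proof}
To \emph{merge} $k$ vectors of a tuple means to replace them by $k$ copies of the random vector from Lemma~\ref{lm:banach}, and to record the sign. This preserves the conditional expectations of the signed value of $\calA$ and of the sum of the matrices $ww^T$ over the tuple. Hence the first two identities hold after any bounded sequence of merges.

First merge the vectors $u_{ml}$, $m>d_0$, into copies of $w_1$. Condition on $w_1$ and put $\lambda=d_0\bar s_l(w_1)$. Next, merge each $u_{ml}$, $m\leq d_0$, with its own copy of $w_1$. We do these merges independently and according to~\eqref{bisector}, after changing the sign of $u_{ml}$, if needed, so that
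$$\langle u_{ml},w_1\rangle=\cos2\phi_m\geq0.$$
If $\phi_m=0$, nothing is changed. Otherwise, with probability $\sin^2\phi_m\geq\frac14\sin^22\phi_m$ we get two copies of the vector $w_-$, for which $\langle w_-,w_1\rangle^2=\sin^2\phi_m\leq\frac12$. We call these copies \emph{distant}. There remain $k_1=d-2d_0\geq d/3$ untouched copies of $w_1$.

Let $2k$ be the number of distant vectors. Then $k$ is a sum of independent Bernoulli variables with mean at least $\lambda/4$. For $\lambda>0$,
\begin{equation}\label{negmoment}
\EE\frac1{(1+k)^2}\leq2\int_0^1(1-t)\,\EE t^k\,dt\leq2\int_0^1(1-t)e^{-\lambda(1-t)/4}\,dt\leq\frac{32}{\lambda^2}.
\end{equation}

Choose disjoint blocks of distant vectors of sizes $\lfloor k/i^2\rfloor$, $i=1,2,\ldots$. This is possible because $\sum_ii^{-2}<2$. Merge the blocks one after another. Stop at the first block that is empty, or whose outcome $w_2$ satisfies $\langle w_1,w_2\rangle^2\leq\frac34$. The outcome of a nonempty block has $\EE\langle w_1,w_2\rangle^2\leq\frac12$, so we stop there with probability at least $\frac13$. The stopping index $i_*$ therefore has a bounded fourth moment, conditionally on the distant vectors.

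Let $k_2=\lfloor k/i_*^2\rfloor$. Keep the $k_1$ copies of $w_1$ and the $k_2$ copies of $w_2$, and merge all other vectors into copies of $w_3$. The result is a reduced tuple. Since $1+k_2\geq(1+k)/i_*^2$ and $d\,\bar s_l(w_1)\leq5\lambda$, inequality~\eqref{negmoment} gives $\EE\chi_l(W)^2\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:upper}]
Lemmas~\ref{lm:three} and~\ref{lm:reduction} and the Cauchy--Schwarz inequality give
$$\calA(u_{1l},\ldots,u_{dl})^2\lesssim\EE\chi_l(W)^2\cdot\EE\big(a_l+H(W)\big)\lesssim a_l+\frac1d\sum_{m=1}^dH[u_{ml}].$$
For each frame $U_m$ we have $\sum_lH[u_{ml}]\leq\tr H$. Summing over $l$ and using Lemma~\ref{lm:majorant}, we get
$$f(U_1,\ldots,U_d)\lesssim\sum_la_l+\tr H\lesssim dG_r.$$
The frames were arbitrary, so $F_r\lesssim dG_r$.
\end{proof}

\section{Examples}\label{sec:examples}

We now show that Theorem~\ref{tm:upper} has the right order for all values of the parameters. We place narrow peaks, built from the Fej\'er kernel, at unit vectors whose pairwise angles are slightly larger than $\pi/2$. A single frame can come close to only a few of them.

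\begin{Theorem}\label{tm:lower}
There is an absolute constant $c>0$ such that, for all $d\geq3$ and $1\leq r\leq n$, some nonzero real symmetric tensor of order $d$ and dimension $n$ satisfies
$$F_r(\calA)\geq c\min\{d,r\}\,G_r(\calA).$$
\end{Theorem}

\begin{proof}
Let $k=\min\{d,r\}$, and let $\mathbf 1\in\RR^k$ be the vector of ones. Choose $X\in\RR^{n\times k}$ with
$$X^TX=I-\tfrac1d\mathbf 1\mathbf 1^T.$$
Then $\|X\|_2\leq1$. The columns of $X$ are $x_l=\sqrt{1-1/d}\;y_l$, where the $y_l$ are unit vectors with pairwise inner products $-1/(d-1)$.

Write $d=2(h-1)+\kappa$ with $\kappa\in\{1,2\}$, so that $h\geq d/2$, and define
$$N(\cos\theta)=\cos^\kappa\theta\,\Big(\frac{\sin h\theta}{h\sin\theta}\Big)^2.$$
Then $N$ is a polynomial of degree $d$ with the parity of $d$, $N(1)=1$, and
\begin{equation}\label{peak}
|N(t)|\leq|t|\min\Big\{1,\frac4{d^2(1-t^2)}\Big\},\qquad |t|<1.
\end{equation}
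Hence $p(q)=|q|^d\sum_{l=1}^kN(\langle q,y_l\rangle/|q|)$ is a homogeneous polynomial of degree $d$ on $\RR^n$. Let $\calA$ be its symmetric tensor.

By~\eqref{peak}, $p(y_l)\geq1-\frac{16}{27}>\frac13$. Since $(1-1/d)^{d/2}\geq\frac12$, we get $p(x_l)\geq\frac16$. The formula defining $f$ is convex in each matrix argument separately. The matrix $X$, padded with $r-k$ zero columns, has spectral norm at most one, so it is a convex combination of frames. Therefore
$$F_r\geq\sum_{l=1}^kp(x_l)^2\geq\frac k{36}.$$

It remains to show that $G_r\lesssim1$. Let $q_1,\ldots,q_r$ be orthonormal and $t_{il}=\langle q_i,y_l\rangle$. Then $\sum_it_{il}^2\leq1$ and $\sum_lt_{il}^2\leq\frac d{d-1}\leq\frac32$. Call a pair $(i,l)$ \emph{close} if $t_{il}^2>\frac34$. Each $i$ and each $l$ belongs to at most one close pair. For the other pairs,~\eqref{peak} gives
$$\sum_i\Big(\sum_{l:\ (i,l)\text{ not close}}|N(t_{il})|\Big)^2\leq\frac{256\,k}{d^4}\sum_{i,l}t_{il}^2\lesssim1.$$

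After renumbering the vectors and changing signs of the $q_i$, the close pairs are $(1,1),(2,2),\ldots$, with angles $\theta_1\leq\theta_2\leq\cdots<\pi/6$. For $j\geq2$,
$$j\theta_j\geq\Big|\sum_{i\leq j}q_i\Big|-\Big|\sum_{i\leq j}y_i\Big|
=\sqrt j\,\Big(1-\sqrt{1-\tfrac{j-1}{d-1}}\Big)\geq\frac{\sqrt j\,(j-1)}{2d}.$$
Thus $\theta_j\geq\sqrt j/(4d)$, and~\eqref{peak} yields $|N(\cos\theta_j)|\lesssim1/j$. Altogether,
$$\sum_ip(q_i)^2\lesssim1+\sum_jj^{-2}\lesssim1.\qedhere$$
\end{proof}

Theorems~\ref{tm:upper} and~\ref{tm:lower} together prove~\eqref{main}. Since $F_r$ and $G_r$ are continuous in $\calA$, the lower bound holds, with $c/2$ in place of $c$, on a nonempty open set of symmetric tensors. Thus it cannot be avoided by a genericity assumption.

\section{Third-order tensors and the off-norm}\label{sec:special}

\subsection{Third-order tensors}

For $d=3$ a relaxation on the real sphere is sufficient, and it gives an explicit constant.

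\begin{Theorem}\label{tm:three}
Every symmetric tensor $\calA\in\RR^{n\times n\times n}$ satisfies $F_r(\calA)\leq21\,G_r(\calA)$ for $1\leq r\leq n$.
\end{Theorem}

\begin{proof}
Let $\nu$ maximize $\int p^2d\nu$ among the nonnegative measures on the unit sphere with mass at most $r$ and $M=\int xx^Td\nu\preceq I$. Denote the maximum by $\Phi$. Given three frames, apply Lemma~\ref{lm:banach} to each triple $u_{1l},u_{2l},u_{3l}$ and add up the laws of the $r$ random vectors. This measure satisfies the constraints, so Jensen's inequality gives $F_r\leq\Phi$.

By Lagrange duality there are $\mu\geq0$ and $H_0\succeq0$ such that $\mu r+\tr H_0=\Phi$ and $MH_0=H_0$, and such that $H=H_0+\mu I$ satisfies
\begin{equation}\label{dual3}
p(u)^2\leq H[u]\,|u|^4,\qquad u\in\RR^n,
\end{equation}
with equality on the support of $\nu$.

Let $P$ be a random projector with $\EE P\preceq\tau I$. For $x$ in the support of $\nu$ put
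$$w=Px,\qquad \alpha_1=x^THw,\qquad \alpha_2=H[x]\,|w|^2,\qquad \alpha_3=H[w].$$
We have $\EE\int\alpha_i\,d\nu\leq\tau\Phi$ for $i=1,2,3$. For $\alpha_2$ this follows from $\int H[x]d\nu=\Phi$. For $\alpha_1$ and $\alpha_3$, the part $\mu I$ of $H$ contributes at most $\tau\mu r$. The part $H_0$ contributes $\EE\tr(MH_0P)$ and $\EE\tr(H_0PMP)$, respectively, and both are at most $\tau\tr H_0$.

Differentiating~\eqref{dual3} at the point of equality $x$ gives $3p(x)\calA(x,x,w)=\alpha_1+2\alpha_2$. Lemma~\ref{lm:banach} and~\eqref{dual3} give $\calA(x,w,w)^2\leq\frac13|w|^2(\alpha_2+2\alpha_3)$. Hence
$$3|p(x)\calA(x,w,w)|\leq2\alpha_2+\alpha_3,\qquad |p(x)p(w)|\leq\tfrac12(\alpha_2+\alpha_3).$$
Expanding $p(x-w)$, we obtain $\EE\int p(x)p(x-w)\,d\nu\geq(1-7\tau)\Phi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gain}
\EE\int p(x-Px)^2d\nu\geq(1-7\tau)_+^2\,\Phi.
\end{equation}

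Now we build an orthonormal system in steps $t=0,\ldots,r-1$. Let $P$ project onto the vectors chosen so far. Draw $x$ from $\nu/r$, doing nothing with the remaining probability. Put $y=x-Px$ and append $y/|y|$ with probability $|y|^2$. The conditional expectation of the increment of $P$ is $\frac1r(I-P)M(I-P)\preceq\frac1rI$, so~\eqref{gain} holds at step $t$ with $\tau=t/r$. Since $|y|^2p(y/|y|)^2\geq p(y)^2$, we conclude that
$$G_r\geq\frac\Phi r\sum_{t=0}^{r-1}\Big(1-\frac{7t}r\Big)_+^2\geq\Phi\int_0^{1/7}(1-7\tau)^2d\tau=\frac\Phi{21}.\qedhere$$
\end{proof}

The best constant in Theorem~\ref{tm:three} is larger than one by~\cite[Example~5.5]{LUC19}. We do not determine it.

\subsection{The off-norm}

The relaxations used above involve global optimization of $p$, and we do not claim that they can be solved efficiently. For the off-norm, a good symmetric solution can be read off from any nonsymmetric one, for instance from the output of the algorithm in~\cite{Beg}.

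\begin{Theorem}\label{tm:off}
Let $\calA$ be a real symmetric tensor of order $d\geq3$. For all frames $U_1,\ldots,U_d\in\RR^{n\times r}$,
$$\frac1d\sum_{m=1}^d\off^2(U_m,\ldots,U_m)\leq4\off^2(U_1,\ldots,U_d).$$
In particular, $\off(U_m,\ldots,U_m)\leq2\off(U_1,\ldots,U_d)$ for at least one $m$.
\end{Theorem}

\begin{proof}
Let $\calB=\sum_l\lambda_l\,u_{1l}\otimes\cdots\otimes u_{dl}$ be the projection of $\calA$ onto the span of these rank-one tensors. Then
$$\off^2(U_1,\ldots,U_d)=\|\calA-\calB\|^2=\|\calA-\sym\calB\|^2+\|\calB-\sym\calB\|^2.$$
Let $M_{lk}$ be the $d\times d$ matrix with entries $\langle u_{ml},u_{m'k}\rangle$, and let $\pi_{lk}=\|M_{lk}\|^2/d^2$. The matrix $(\pi_{lk})$ is symmetric, its row sums are at most one, and $\pi_{ll}\geq1/d$. Put $t_l=1-\pi_{ll}$.

The inequality of Carlen, Lieb and Loss~\cite{CLL06} states that the permanent of a $d\times d$ matrix is bounded in absolute value by $d!\,d^{-d/2}$ times the product of the Euclidean norms of its columns. With the arithmetic-geometric mean inequality it gives $|\per M_{lk}|\leq d!\,\pi_{lk}^{d/2}$. Therefore
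$$\|\sym\calB\|^2=\sum_{l,k}\lambda_l\lambda_k\frac{\per M_{lk}}{d!}\leq\sum_l\lambda_l^2\sum_k\pi_{lk}^{d/2}\leq\sum_l\lambda_l^2\big((1-t_l)^{d/2}+t_l^{d/2}\big).$$
The function $\varphi(t)=1-(1-t)^{d/2}-t^{d/2}$ is concave, symmetric about $\frac12$, and vanishes at zero. Moreover, $\varphi(1/d)>\frac14$. Indeed, this value is $0.26\ldots$ for $d=3$, and at least $1-e^{-1/2}-\frac1{16}$ for $d\geq4$. Hence $\varphi(t)\geq\frac14\min\{1,dt\}$ on $[0,1-1/d]$, and
\begin{equation}\label{departure}
\sum_l\lambda_l^2\min\{1,dt_l\}\leq4\|\calB-\sym\calB\|^2.
\end{equation}

Let $\calB_m$ be the projection of $\calB$ onto the span of the tensors $u_{ml}^{\otimes d}$, $l=1,\ldots,r$. Orthogonality in mode $m$ gives $\langle\calB,u_{ml}^{\otimes d}\rangle=\lambda_l\prod_{m'}\langle u_{m'l},u_{ml}\rangle$. Thus
$$\|\calB-\calB_m\|^2\leq\sum_l\lambda_l^2\min\Big\{1,\sum_{m'}\big(1-\langle u_{m'l},u_{ml}\rangle^2\big)\Big\}.$$
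By concavity and~\eqref{departure}, the average of the right-hand side over $m$ is at most $4\|\calB-\sym\calB\|^2$. As $\calB_m$ is symmetric, the average of $\|\sym\calB-\calB_m\|^2$ is at most $3\|\calB-\sym\calB\|^2$. The theorem follows by averaging the inequality
$$\off^2(U_m,\ldots,U_m)\leq\|\calA-\calB_m\|^2\leq4\|\calA-\sym\calB\|^2+\tfrac43\|\sym\calB-\calB_m\|^2.\qedhere$$
\end{proof}

\begin{Remark}
Theorem~\ref{tm:off} is false for matrices. The matrix $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ is diagonalized by the pair $U_1=I$, $U_2=A$, but not by either factor used on both sides.
\end{Remark}

\end{document}
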